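\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\XX}{\mathbb X}
\newcommand{\A}{\mathcal A}
\newcommand{\Id}{\mathbf I}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Oracle properties of adaptive group LASSO quantile estimation\\ with more than $\sqrt n$ parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear quantile model with $n$ observations, $r$ parameters divided into $p$ groups, and a deterministic design of maximal leverage $h$. The oracle theorem of Ciuperca for the adaptive group LASSO quantile estimator requires $hp\to0$, which forces $p=o(\sqrt n)$. We obtain the oracle properties under $h^2r\log^6n\to0$, which allows $r\asymp n^c$ for every $c<2/3$. The error density is assumed smooth near zero. Asymptotic normality holds for all contrasts, after a correction computed from the residuals. Examples show that no deterministic correction can work for $c>1/2$, and that no correction based on the residual signs can work for $c\ge2/3$. With modified adaptive weights, groups of size $d$ are selected at the optimal signal level $n\|\beta^0_j\|^2\asymp\sqrt{d\log p}+\log p$.
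\end{abstract}

\section{Introduction}
Quantile regression needs no moment of the errors, and a group penalty removes whole blocks of explanatory variables, such as the levels of a factor. A model with many factors has many parameters, and its design is deterministic and often highly structured. It is therefore natural to ask how many parameters an arbitrary deterministic design can carry before the oracle properties are lost.

The group LASSO is due to \cite{YL}. Its adaptive version was studied for least squares by \cite{WL} and \cite{WH}. For the quantile loss, Theorem~4 of \cite{Ciu} states that the adaptive group LASSO selects the relevant groups and that every contrast of their estimates is asymptotically normal. It is formulated for $p=O(n^c)$ with $c<1$, but its design assumption gives $hp\to0$, and hence $p=o(\sqrt n)$. \cite{FFB} and \cite{ZPH} treat ungrouped variables, which may outnumber the observations. For normality, \cite{ZPH} allow $o(n^{1/3})$ nonzero parameters, the order found without penalty by \cite{Wel} and \cite{HS}. For a smoothed loss and a random design, \cite{HPTZ} reach about $n^{3/8}$.

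Larger dimensions have been reached with more structure. For smooth M-estimators, \cite{Por85} and \cite{Mam} allow nearly $n^{2/3}$ parameters. The expansion of \cite{Mam}, obtained under $hn^{1/3}(\log n)^{2/3}\to0$, is the closest earlier analogue of our result, but it does not cover the check function. \cite{LBK} treat smooth losses in proportional dimension, under further conditions on the design. For quantile regression in panels, \cite{GGV} allow nearly $\sqrt n$ individual effects, and \cite{AHW} and \cite{CW} recently reached $o(n^{3/4})$. These panel theorems concern a fixed number of common slopes and use the independence between individuals. They do not apply to general designs or contrasts.

In this paper we obtain the oracle properties, up to logarithms, for $n^{2/3}$ parameters, for every contrast, and for every well conditioned design with $h\asymp r/n$. A phenomenon absent from the smooth theory appears. Beyond $\sqrt n$ parameters the quantile estimator can be unbiased and have twice the classical variance, so it must be recentred by a \emph{random} vector. We show that, given the signs of the residuals, the estimator is nearly Gaussian with the classical covariance, and that its conditional mean can be estimated. This approximation holds for all groups simultaneously. It also yields selection at the signal level which \cite{BMNT} identified in the Gaussian sequence model.

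We start from the exact density formula of \cite{KB}, which \cite{Por12} exploited in fixed dimension. Also in fixed dimension, \cite{FGW} showed that the zero residuals contribute to the second order bias, and proposed a correction. Our main new steps are a bound on the interpolated rows of an arbitrary design and the uniform consistency of the fitted values.

Section~2 gives the model and the assumptions. Section~3 treats the unpenalized estimator and Section~4 the oracle properties. Section~5 shows what cannot be improved. The proofs are collected in Section~6.

\section{Model and notations}
We write $v^t$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the maximum norm. The positive constants $C$ and $c'$ do not depend on $n$ and may change from line to line. We put $L=\log n$.

The model is
\[
Y_i=\sum_{j=1}^pX_{ij}^t\beta^0_j+\varepsilon_i=\XX_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n,
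\]
with $\beta_j^0\in\R^{d_j}$ and a deterministic design of full rank. Let $r=\sum_jd_j$, $d=\max_jd_j$, $\A=\{j:\beta^0_j\ne0\}$, $p_0=|\A|\ge1$ and $\beta_{\min}=\min_{j\in\A}\|\beta^0_j\|$. All of these may depend on $n$. The index $\tau\in(0,1)$ and the error law are fixed, and $\rho_\tau(u)=u(\tau-\ind{u<0})$.

For a set $J$ of groups, $\XX_{i,J}$ and $\beta_J$ are the corresponding subvectors, and
\[
\Upsilon_J=\frac1n\sum_{i=1}^n\XX_{i,J}\XX_{i,J}^t,\qquad h_{i,J}=\frac1n\XX_{i,J}^t\Upsilon_J^{-1}\XX_{i,J}.
\]
The quantile estimator $\wt\beta^J$ is the lexicographically smallest minimizer of $\sum_i\rho_\tau(Y_i-\XX_{i,J}^t\beta_J)$. We omit $J$ when it contains all the groups. The maximal leverage $h=\max_ih_i$ satisfies $h\ge r/n$ and $h\ge h_{i,J}$. We use the following assumptions.

\medskip\noindent
\textbf{(B1)} The $\varepsilon_i$ are i.i.d., with distribution function $F$ and density $f$, and $F(0)=\tau$. On some interval $[-\delta,\delta]$, $f$ is positive and four times continuously differentiable.

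\noindent
\textbf{(B2)} The eigenvalues of $\Upsilon$ are bounded away from $0$ and $\infty$.

\noindent
\textbf{(B3)} $h^2rL^6\to0$ as $n\to\infty$.
\medskip

Assumption (B1) involves no moment and covers Normal and Cauchy errors. It asks for more local smoothness than (A3) of \cite{Ciu}, where only $f'$ is bounded. Assumption (B2) is (A4) of that paper. Assumption (B3) replaces its (A5) and (A6). Its assumption (A7), that the relevant groups have bounded average size, is not needed. Put
\[
\sigma^2=\frac{\tau(1-\tau)}{f(0)^2},\qquad \kappa=\sqrt{hr}\,L^3,\qquad \eta=\sqrt h\,(\kappa+L).
\]
Under (B3) we have $hL^3\to0$, $\eta\to0$ and $r=o(n^{2/3})$, while $\kappa$ may diverge like a power of $n$.

\section{Unpenalized case}
We first define the correction. Near zero, let
\[
g_-=-\frac fF,\qquad g_0=-\frac{f'}f,\qquad g_+=\frac f{1-F},\qquad
\nu=\frac{3f'(0)}{2f(0)}+\frac{(2\tau-1)f(0)}{\tau(1-\tau)}.
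\]
For a set $J$ of groups, let $\wh\varepsilon_i=Y_i-\XX_{i,J}^t\wt\beta^J$ be the residuals and $S_i\in\{-,0,+\}$ their signs. Fix a $C^2$ kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,2,3$. Put
\[
\varrho=\Big(\frac{r+\sqrt n}n\Big)^{1/2},\quad w=\varrho^{1/3},\quad
\wh f(t)=\frac1{nw}\sum_{i=1}^nK\Big(\frac{\wh\varepsilon_i-t}w\Big),\quad \wh F(t)=\tau+\int_0^t\wh f .
\]
Substituting $\wh f,\wh F$ for $f,F$ gives $\wh g_s$, $\wh\nu$ and $\wh\sigma$. Starting from $m^{(0)}=0$, iterate
\begin{equation}\label{iter}
m^{(k+1)}=m^{(k)}-\frac{\wh\sigma^2}n\Upsilon_J^{-1}\sum_{i=1}^n\XX_{i,J}\big[\wh g_{S_i}(\XX_{i,J}^tm^{(k)})+\wh\nu\,h_{i,J}\big].
\end{equation}
Let $\wh m^J=m^{(\lceil L\rceil)}$, or $\wh m^J=0$ if a denominator vanishes. The \emph{corrected quantile estimator} is
\[
\bar\beta^J=\wt\beta^J-\wh m^J .
\]
The iteration approximately solves a score equation for the likelihood of the signs, adjusted by the leverages in the manner of \cite{Fir}.

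The following theorem couples $\bar\beta^J$ with a Gaussian vector.

\begin{theorem}\label{th1}
Assume (B1) and (B3). Let $J\supseteq\A$ be deterministic, and let $q=\sum_{j\in J}d_j$.

\noindent(i) With probability tending to one, $\max_i|\XX_{i,J}^t(\wt\beta^J-\beta_J^0)|\le\eta$. Moreover $\sqrt n\|\Upsilon_J^{1/2}\wh m^J\|\le\kappa+o_\PP(1)$.

\noindent(ii) On an extension of the probability space there is $Z\sim\mathcal N(0,\Id_q)$ such that
\[
\sqrt n\,\Upsilon_J^{1/2}(\bar\beta^J-\beta_J^0)=\sigma Z+\mathcal R ,
\]
where, for any deterministic matrices $P_1,\dots,P_M$, each made of at most $D$ orthonormal rows,
\[
\max_{k\le M}\|P_k\mathcal R\|=O_\PP\big(\eta\sqrt{D+\log M}\big)+o_\PP(1).
\]
Here $M$, $D$ and the matrices may depend on $n$.
\end{theorem}

\begin{remark}
Only the columns in $J$ are used, so $h$ and $r$ may be taken throughout to be those of this submodel. With $J=\A$, the theorem thus gives normal inference after any consistent selection method, even when there are more candidate variables than observations.
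\end{remark}

\section{The case of the adaptive group LASSO penalty}
The estimator $\wh\beta^*$ of \cite{Ciu} is any minimizer of
\[
Q_n(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-\XX_i^t\beta)+\lambda_n\sum_{j=1}^p\wh\omega_j\|\beta_j\|,
\]
with $\wh\omega_j=\|\wt\beta_j\|^{-\gamma}$ and a fixed $\gamma>0$. Let $\wh\A=\{j:\wh\beta^*_j\ne0\}$. We correct $\wh\beta^*$ by refitting on $\wh\A$ and applying (\ref{iter}). That is, $\wh\beta^{\rm cor}$ equals $\bar\beta^{\wh\A}$ on $\wh\A$ and zero elsewhere. Put
\[
e_n=\frac{\sqrt d+L+\kappa}{\sqrt n},\qquad W_n=\lambda_n\beta_{\min}^{-\gamma}\sqrt{np_0}.
\]
We now state the main result.

\begin{theorem}\label{th2}
Assume (B1)--(B3) and
\begin{equation}\label{tun}
\lambda_ne_n^{-\gamma}L^{-2}\sqrt{n/r}\to\infty,\qquad W_n\to0 .
\end{equation}
(i) $\PP[\wh\A=\A]\to1$.

\noindent(ii) For every deterministic sequence of unit vectors $u$,
\[
\sqrt n\,(u^t\Upsilon_\A^{-1}u)^{-1/2}\,u^t(\wh\beta^{\rm cor}-\beta^0)_\A\ \overset{\mathcal L}{\longrightarrow}\ \mathcal N\big(0,\tau(1-\tau)f(0)^{-2}\big).
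\]
(iii) $\sqrt n\|\wh\beta^*-\wh\beta^{\rm cor}\|\le C(\kappa+LW_n)+o_\PP(1)$. In particular, (ii) holds for $\wh\beta^*$ itself if $hrL^6\to0$ and $LW_n\to0$.
\end{theorem}

\begin{remark}
To compare with Theorem~4 of \cite{Ciu}, take bounded group sizes, $p\asymp n^c$ and $\beta_{\min}\ge c'n^\alpha$. Its assumptions (A4) and (A5) then imply (B3). Its tuning conditions $\lambda_nn^{(1-c)(1+\gamma)/2}\to\infty$ and $\lambda_nn^{(1+c)/2-\alpha\gamma}\to0$ imply (\ref{tun}), because $\kappa=o(r^{1/4}L^{3/2})$. For $h\asymp r/n$, the ranges in which a suitable $\lambda_n$ exists are
\[
\begin{array}{lll}
\text{\cite{Ciu}:}& c<1/2,&\alpha>(c-1)/2+c/\gamma;\\[2pt]
\text{Theorem \ref{th2}:}& c<2/3,&\alpha>\max(-1/2,\,c-1)+c/\gamma .
\end{array}
\]
We have not tried to optimize the powers of $L$.
\end{remark}

The signal condition becomes optimal if the weights are built from the corrected estimator. Let $\Gamma_j$ be the $j$th diagonal block of $\Upsilon^{-1}$, and take $\wh\sigma$ from the full model. Put
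\begin{equation}\label{wts}
T_j=\frac{\sqrt n}{\wh\sigma}\|\Gamma_j^{-1/2}\bar\beta_j\|,\qquad \wh\omega_j=\big(\sqrt{d_j}+2\sqrt{\log p}-T_j\big)_+ .
\end{equation}
These weights vanish for large initial estimates, as in the one-step method of \cite{ZL}.

\begin{theorem}\label{th3}
Assume (B1)--(B3), $p\to\infty$ and $\eta^2d=o(\log p)$. Let $\wh\beta^*$ be the lexicographically smallest minimizer of $Q_n$ with the weights (\ref{wts}) and any $\lambda_n\ge L^2\sqrt{r/n}$. Suppose that
\[
\frac n{\sigma^2}\|\Gamma_j^{-1/2}\beta_j^0\|^2\ge8\sqrt{d_j\log p}+16\log p\qquad\text{for all }j\in\A .
\]
Then, with probability tending to one, $\wh\A=\A$ and $\wh\beta_\A^*=\wt\beta^\A$. Conclusion (ii) of Theorem~\ref{th2} holds, and no refit is needed before (\ref{iter}).
\end{theorem}

\begin{remark}
When $d_j\gg\log p$, Theorem~\ref{th3} selects groups whose norm is much smaller than their estimation error $\sqrt{d_j/n}$. For $h\asymp r/n$ and $r\asymp n^c$, the condition $\eta^2d=o(\log p)$ is automatic if $c<1/2$. For $1/2\le c<2/3$ it holds when $dL^6=O(n^{2-3c})$.
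\end{remark}

\section{Counterexamples}
One family of designs shows that a random correction is needed and that the exponent $2/3$ is the limit of this approach. Take $p$ groups of size one and an integer $\ell\to\infty$. For each $j\le p$, let $\ell$ rows be equal to $\sqrt p$ times the $j$th basis vector. Add $\ell$ rows equal to $(1,\dots,1)^t$. With $u=p^{-1/2}(1,\dots,1)^t$,
\[
n=(p+1)\ell,\qquad\Upsilon=\frac p{p+1}(\Id+uu^t),\qquad h\le\frac1\ell\le\frac{2r}n .
\]
Let the errors be uniform on $[-\tau,1-\tau]$, so that (B1) and (B2) hold. Let all $\beta_j^0=1$, $\wh\omega_j=|\wt\beta_j|^{-\gamma}$ and $W_n\to0$. Put $U_n=\sqrt n(u^t\Upsilon^{-1}u)^{-1/2}u^t(\wh\beta^*-\beta^0)$.

\begin{proposition}\label{pr1}
In both of the following cases, $\PP[\wh\beta^*=\wt\beta]\to1$.

\noindent(a) If $\tau=1/2$, $\ell$ is odd and $p/\ell\to\infty$, then $U_n$ converges in law to $\mathcal N(0,2\sigma^2)$.

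\noindent(b) If $\tau=1/4$, $\ell\equiv2\pmod4$ and $p\ge25\ell^2$, then there are no functions $\mu_n$ of the residual signs such that $U_n-\mu_n(S_1,\dots,S_n)$ converges in law to $\mathcal N(0,\sigma^2)$.
\end{proposition}

Case (a) occurs for every $c\in(1/2,1)$, and rules out all deterministic corrections. Case (b) occurs for every $c\in[2/3,1)$, and $\mu_n$ may depend on the design and on $F$. It makes no claim about estimators of a different form.

The next proposition shows that the signal condition of Theorem~\ref{th3} is optimal up to a constant. It is a simple version of the Gaussian lower bounds of \cite{BMNT}.

\begin{proposition}\label{pr2}
Let $\Upsilon=\Id$ and $d_j=d$ for all $j$, and let the errors be Normal with variance one. For any selector $\wh\A$ there is $\beta^0$ with $p_0=1$ and $n\beta_{\min}^2=(\sqrt{d\log p}+\log p)/4$ such that $\PP[\wh\A=\A]\le p^{-1/4}$.
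\end{proposition}

\section{Proofs}
\subsection{Proofs for results of Section 3}
We assume (B1) and (B3), and take $n$ large. Call $x_1,\dots,x_N\in\R^q$ a \emph{standard design} if
\[
N\le n^2,\qquad q\le r,\qquad\sum_ix_ix_i^t=\Id,\qquad h_i:=\|x_i\|^2\le h .
\]
Let $X$ be the matrix with rows $x_i^t$. For vectors $a$ and matrices $H$,
\begin{equation}\label{el}
\begin{gathered}
\Big\|\sum_ia_ix_i\Big\|\le\|a\|,\qquad\sum_ih_i^2\le hr,\\
\sum_i(x_i^tHx_i)^2\le h\|H\|_F^2,\qquad\Big\|\sum_ia_ix_ix_i^t\Big\|_F\le\sqrt h\|a\| .
\end{gathered}
\end{equation}
The third bound follows from $(x_i^tHx_i)^2\le h\|Hx_i\|^2$, and the fourth is its dual.

Let $G(b)=\sum_i\rho_\tau(\varepsilon_i-x_i^tb)$. Let $\wh b$ be its smallest minimizer for the lexicographic order of some fixed basis. Put $\wh t=X\wh b$ and $\wh\varepsilon_i=\varepsilon_i-\wh t_i$, let $S$ be the vector of signs of the $\wh\varepsilon_i$, and let $B=\{i:S_i=0\}$. Theorem~\ref{th1} concerns
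\[
N=n,\qquad x_i=(n\Upsilon_J)^{-1/2}\XX_{i,J},\qquad\wh b=(n\Upsilon_J)^{1/2}(\wt\beta^J-\beta^0_J).
\]
We say that a statement holds \emph{with high probability} if it fails with probability at most $Cn^{-4}$, uniformly over standard designs.

Put $\psi_+=\tau$ and $\psi_-=\tau-1$. Differentiation shows that $\tau g_-^{(k)}(0)+(1-\tau)g_+^{(k)}(0)$ equals $0$, $\sigma^{-2}$ and $2\nu\sigma^{-2}$ for $k=0,1,2$. Hence there are real constants $c_0,c_1,c_2$ such that, for $s=\pm$,
\begin{equation}\label{gs}
g_s(0)=c_0\psi_s,\qquad g_s'(0)=\sigma^{-2}+c_1\psi_s,\qquad g_s''(0)=2\nu\sigma^{-2}+c_2\psi_s .
\end{equation}

Besides symmetrization, contraction \citep[Lemma~6.3 and Theorem~4.12]{LT} and Gaussian concentration, we use five known facts. In (F1) and (F2), the $\zeta_i$ are independent, centred and bounded by a constant.
\begin{itemize}
\item[(F1)] If vectors $A_i$ satisfy $\|\sum a_iA_i\|\le\varsigma\|a\|$ for all $a$, then $\|\sum\zeta_iA_i\|\le C[(\sum\|A_i\|^2)^{1/2}+\varsigma\sqrt y]$ with probability at least $1-e^{-y}$ \citep{HKZ}.
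\item[(F2)] With high probability, $\|\sum\zeta_ix_ix_i^t\|\le C\sqrt{hL}$. This is the matrix Hoeffding inequality \citep{Tro}, since $\sum(x_ix_i^t)^2\preceq h\Id$.
\item[(F3)] For a norm $\|\cdot\|_*$ on $\R^q$ and $Z\sim\mathcal N(0,\Id)$, the Euclidean unit ball is covered by at most $\exp(C(\E\|Z\|_*)^2/\theta^2)$ balls of $\|\cdot\|_*$-radius $\theta$. This is the dual Sudakov inequality \citep[Section~3.3]{LT}.
\item[(F4)] Let $\Phi:\R^N\to\R^N$ be Lipschitz, with $\Phi-\mathrm{id}$ bounded and $\det D\Phi>0$ a.e. Then $\Phi$ has degree one, and $\int(g\circ\Phi)\det D\Phi=\int g$ for measurable $g\ge0$ \citep[Chapter~5]{FG}.
\item[(F5)] Let $e^{-V}$ and $e^{-V'}$ be densities on $\R^q$, with $V,V'\in C^2$, $\nabla^2V\preceq a\Id$ and $\nabla^2V'\succeq a'\Id\succ0$. The Brenier map from the first to the second, which is the gradient of a convex function, is $\sqrt{a/a'}$-Lipschitz \citep{Caf,CP}.
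\end{itemize}

Lemma~\ref{l1} is essentially the formula of \cite{KB}, with ties taken into account. Put $F_-=F$, $F_0=f$, $F_+=1-F$ and, for $s\in\{-,0,+\}^N$,
\[
\Lambda(s)=\sup_{\|v\|=1}\sum_{i:s_i=0}|x_i^tv| .
\]

\begin{lemma}\label{l1}
The map $\varepsilon\mapsto\wh b$ is Lipschitz. Outside finitely many hyperplanes, $S$ is locally constant, $|B|=q$ and $\wh b=X_B^{-1}\varepsilon_B$. Given $S=s$, the density of $\wh b$ is proportional to $\prod_iF_{s_i}(x_i^tb)$. Given $(S,\wh b)$, the $\varepsilon_i$ with $i\notin B$ are independent, with law $F$ conditioned on the side $S_i$ of $\wh t_i$. Finally,
\begin{equation}\label{kkt}
\Big\|\sum_{i\notin B}\psi_{S_i}x_i\Big\|\le\Lambda(S).
\end{equation}
\end{lemma}

\begin{proof}
At a point where the residual signs are $s$, the directional derivative of $G$ is
\[
G_s'(v)=-\sum_{s_i\ne0}\psi_{s_i}x_i^tv+\sum_{s_i=0}\rho_\tau(-x_i^tv).
\]
Call $s$ \emph{admissible} if $G_s'\ge0$, with strict inequality for lexicographically negative $v$. Since $G$ is convex and piecewise linear, a point equals $\wh b$ if and only if its sign vector is admissible. This gives (\ref{kkt}), for every admissible sign vector.

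If $s$ is admissible, the rows with $s_i=0$ span $\R^q$. Otherwise a vector $v\ne0$ orthogonal to them would give $G_s'(v)=-G_s'(-v)$, so that both would vanish. Hence $\wh b$ always equals one of the finitely many linear functions $X_B^{-1}\varepsilon_B$ with $X_B$ square and invertible. Replacing a sign by $0$ can only increase $G'_s$, so the graph of $\wh b$ is closed. Thus $\wh b$ is continuous and piecewise linear, hence Lipschitz.

More than $q$ zero residuals can occur only on the hyperplanes $\varepsilon_i=x_i^tX_B^{-1}\varepsilon_B$, $i\notin B$. For an admissible $s$ with zero set $B$ of size $q$, the event $S=s$ says exactly that $\varepsilon_i-x_i^tX_B^{-1}\varepsilon_B$ has sign $s_i$ for each $i\notin B$. The substitution $\varepsilon_B=X_Bb$ gives both conditional laws.
\end{proof}

\begin{lemma}\label{l2}
(a) Let $R_0=C_0\sqrt{r+L}$ with $C_0$ large. With high probability, $G(b)>G(0)$ whenever $\|b\|=R_0$ and $\|Xb\|_\infty\le\delta$. On this event, $\|\wh t\|_\infty\le\delta$ implies $\|\wh b\|\le R_0$.

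\noindent(b) Let $(A_i,\varsigma)$ be $(x_i,1)$, $(h_ix_i,h)$ or $(x_ix_i^t,\sqrt h)$, the last with the Frobenius norm. Uniformly in $b\in\R^q$,
\[
\Big\|\sum_i(\ind{\varepsilon_i<x_i^tb}-\tau)A_i\Big\|\le C\varsigma\|b\|+O_\PP(\varsigma\sqrt{rL}).
\]
\end{lemma}

\begin{proof}
(a) If $\|Xb\|_\infty\le\delta$, then $\E[G(b)-G(0)]=\sum_i\int_0^{x_i^tb}(F-\tau)\ge c'\|b\|^2$. Let $\Xi$ be the supremum of the absolute value of the centred process over $\|b\|\le R_0$. With Rademacher variables $\zeta_i$, symmetrization and contraction give $\E e^{a\Xi}\le\E\exp(4aR_0\|\sum\zeta_ix_i\|)$ for $a>0$. By (F1), $\Xi\le CR_0\sqrt{r+L}$ with high probability. This is less than $c'R_0^2$ for $C_0$ large. The last claim follows from convexity on the segment $[0,\wh b]$.

(b) By (\ref{el}), $\|\sum a_iA_i\|\le\varsigma\|a\|$ and $\sum\|A_i\|^2\le\varsigma^2r$. Since $|F(t)-\tau|\le C|t|$ on $\R$, the expectation of the sum has norm at most $C\varsigma\|b\|$. Symmetrize the centred sum. Given the errors, the vector of indicators takes at most $(N+1)^{q+1}$ values. Now apply (F1) and a union bound.
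\end{proof}

The next two lemmas use the same nets. Let $\Theta=\{2^{-k}\sqrt h:0\le k\le\lceil\log_2(2n)\rceil\}$. For $\theta\in\Theta$ there is a subset $\mathcal V_\theta$ of the unit ball such that every unit vector $v$ has some $v'\in\mathcal V_\theta$ with $\|X(v-v')\|_\infty\le\theta/4$, and
\begin{equation}\label{net}
\log|\mathcal V_\theta|\le CL\min(h/\theta^2,\,r).
\end{equation}
The first bound is (F3), since $\E\|XZ\|_\infty\le C\sqrt{hL}$. The second is the usual volume bound. Put $I(\theta,v')=\{i:|x_i^tv'|\ge3\theta/4\}$. This set has at most $2/\theta^2$ elements and contains $\{i:|x_i^tv|\ge\theta\}$. On it, $x_i^tv$ has the sign of $x_i^tv'$ and modulus at least $\theta/2$.

Trivially $\Lambda(S)\le\sqrt r$. Lemma~\ref{l3} gains a factor $\sqrt h$, up to logarithms. Its proof is an exponential form of the known link between interpolated points and the divergence of the fit \citep{LZ}.

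\begin{lemma}\label{l3}
With high probability, $\|\wh t\|_\infty\le2\eta$ implies $\Lambda(S)\le C\kappa/L$.
\end{lemma}

\begin{proof}
Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-\delta/4,\delta/4]$ and to $0$ outside $[-\delta/2,\delta/2]$. Choose a smooth nondecreasing Lipschitz $\phi$ with $|\phi|\le\delta$ and $\phi(t)=t$ on $[-\delta/4,\delta/4]$. Fix $a_0\in(0,1/4]$ with $a_0\delta\sup|\chi'|\le1/2$. For a deterministic set $I$ and $0<a\le a_0$, define
\[
\Phi_i(\varepsilon)=\varepsilon_i+a\ind{i\in I}\,\chi(\varepsilon_i)\,\phi(\wh t_i(\varepsilon)).
\]
By Lemma~\ref{l1}, $\Phi$ is Lipschitz. Near almost every point, $\wh t$ depends only on $\varepsilon_B$, and $\wh t_i=\varepsilon_i$ for $i\in B$. So $D\Phi$ is triangular when $B$ is listed first, with diagonal entries
\[
1+a\ind{i\in I}\big[\chi'(\varepsilon_i)\phi(\wh t_i)+\ind{i\in B}\chi(\varepsilon_i)\phi'(\varepsilon_i)\big]\ge1/2 .
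\]
By (F4), the variable $\Pi=\det D\Phi(\varepsilon)\prod_if(\Phi_i(\varepsilon))/f(\varepsilon_i)$ satisfies $\E\Pi\le1$.

Let $\zeta_i=(\chi f)'(\varepsilon_i)/f(\varepsilon_i)$. These variables are independent, bounded and centred. We use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and the boundedness of $(\log f)''$ on $[-\delta,\delta]$. If $\|\wh t\|_\infty\le2\eta$, they give
\[
\log\Pi\ge\frac a2|B\cap I|+a\,\wh b^t\sum_{i\in I}\zeta_ix_i-Ca^2\|\wh b\|^2 .
\]
Let $y\ge h|I|$. By Markov's inequality and (F1), outside an event of probability $2e^{-y}$ we have $\log\Pi\le y$ and $\|\sum_I\zeta_ix_i\|\le C\sqrt y$. If also $\|\wh t\|_\infty\le2\eta$ and $\|\wh b\|\le R_0$, the choice $a=a_0\sqrt{y/(rL)}$ gives
\[
|B\cap I|\le2y/a+CR_0\sqrt y+CaR_0^2\le C\sqrt{rLy}.
\]
This choice requires $y\le rL$, but for $y>rL$ the final bound follows from $|B|\le r$.

Apply this to all the sets $I(\theta,v')$, with $y$ a large multiple of $Lh/\theta^2$. By (\ref{net}) and Lemma~\ref{l2}(a), with high probability $\|\wh t\|_\infty\le2\eta$ implies
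\[
\theta\,\#\{i\in B:|x_i^tv|\ge\theta\}\le CL\sqrt{hr}\qquad\text{for all }\theta\in\Theta\text{ and all unit }v .
\]
The terms with $|x_i^tv|<\min\Theta$ contribute at most $\sqrt h$ to $\sum_B|x_i^tv|$. Summing over the $O(L)$ levels gives $\Lambda(S)\le CL^2\sqrt{hr}$.
\end{proof}

\begin{lemma}\label{l4}
Fix $R\in[\kappa,\kappa+L]$. With high probability, $\|\wh t\|_\infty\le\eta$ implies
\[
G(\wh b+Rv)-G(\wh b)\ge c'R^2/L\qquad\text{for all unit }v .
\]
\end{lemma}

\begin{proof}
Identify the signs with $\pm1$. A direct computation gives
\begin{equation}\label{inc}
G(\wh b+Rv)-G(\wh b)=G_S'(Rv)+\sum_{i\notin B}\big(RS_ix_i^tv-|\wh\varepsilon_i|\big)_+ ,
\end{equation}
and $G_S'\ge0$. Since $\sum_i(x_i^tv)^2=1$ and the terms below $\min\Theta$ contribute at most $1/4$, some $\theta\in\Theta$ has $\#\{i:|x_i^tv|\ge\theta\}\ge c'/(L\theta^2)$. It is thus enough to consider the pairs $(\theta,v')$ for which $I=I(\theta,v')$ has at least this size.

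Each event $\{\varepsilon_i\operatorname{sign}(x_i^tv')>\eta\}$, $i\in I$, has probability at least $\min(\tau,1-\tau)/2$. By the Chernoff bound, a fixed fraction of them occur, except with probability $\exp(-c'/(L\theta^2))$. Since $hL^2\to0$, (\ref{net}) shows that this holds for all pairs with high probability. If moreover $\|\wh t\|_\infty\le\eta$, then
\[
I'=\{i\in I:S_i=\operatorname{sign}(x_i^tv')\}
\]
has at least $c'/(L\theta^2)$ elements.

Now condition on $(S,\wh b)$, with $\|\wh t\|_\infty\le\eta$. This fixes $I'$. By Lemma~\ref{l1} and $R\theta\le\eta$, the events $\{|\wh\varepsilon_i|\le R\theta/4\}$, $i\in I'$, are independent, with probabilities at least $c'R\theta$. If $I'$ has the size just stated, at least $c'R/(L\theta)$ of them occur, except with probability $\exp(-c'R/(L\theta))$. We have
\[
R/(L\theta)\ge L^2\sqrt{hr}/\theta\ge L^2\min(h/\theta^2,\,r),
\]
so (\ref{net}) again allows a union bound. Each of these indices contributes at least $R\theta/4$ to (\ref{inc}).
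\end{proof}

We now study the law of $\wh b$ given $S$. Let $C_1$ be a large constant. Call an admissible $s$ with $q$ zeros \emph{regular} if
\[
\Lambda(s)\le C_1\kappa/L\qquad\text{and}\qquad\Big\|\sum_ig_{s_i}'(0)x_ix_i^t-\sigma^{-2}\Id\Big\|\le C_1\eta .
\]
Let $\bar g_-,\bar g_0,\bar g_+$ equal $g_-,g_0,g_+$ on $[-2\eta,2\eta]$, extended outside by their tangent lines. Their derivatives are $C$-Lipschitz and stay within $C\eta$ of their values at $0$. Put
\[
V_s(b)=\sum_i\int_0^{x_i^tb}\bar g_{s_i}.
\]
For regular $s$, let $\pi_s$ be the probability law with density proportional to $e^{-V_s}$, and let $m_s$ be its mean.

\begin{lemma}\label{l5}
(a) With high probability, $\|\wh t\|_\infty\le2\eta$ implies that $S$ is regular.

\noindent(b) If $s$ is regular, then $\|\nabla^2V_s-\sigma^{-2}\Id\|\le C\eta$ on $\R^q$. Moreover $\pi_s$ is the law of $m_s+\sigma Z+\mathcal R_s(Z)$, where $Z\sim\mathcal N(0,\Id)$, the map $\mathcal R_s$ is $C\eta$-Lipschitz and $\E\mathcal R_s(Z)=0$.

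\noindent(c) If $s$ is regular, then $\|m_s\|\le\kappa/2$ and $\pi_s(\|Xb\|_\infty>\eta)\le n^{-5}$.

\noindent(d) $\PP[\eta<\|\wh t\|_\infty\le2\eta]\le Cn^{-4}$.
\end{lemma}

\begin{proof}
(a) The first requirement is Lemma~\ref{l3}. By (\ref{gs}) and (F2), the second holds for the signs of the $\varepsilon_i$, with the bound $C\sqrt{hL}\le\eta$. These signs differ from the $S_i$ only where $|\varepsilon_i|\le2\eta$. By (F2) again, $\|\sum\ind{|\varepsilon_i|\le2\eta}x_ix_i^t\|\le C\eta$ with high probability.

(b) The Hessian bound follows from regularity and $\sum x_ix_i^t=\Id$. Apply (F5) to the Brenier map from $\mathcal N(0,\Id)$ to $\pi_s$, and to its inverse. The derivative of this map is symmetric, and its eigenvalues are therefore within $C\eta$ of $\sigma$. In particular $\pi_s$ is a $C$-Lipschitz image of $\mathcal N(0,\Id)$, so it satisfies Gaussian concentration and the Poincar\'e inequality with bounded constants.

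(c) By (\ref{gs}) and (\ref{kkt}), $\|\nabla V_s(0)\|\le C\Lambda(s)$. Integration by parts gives $\E_{\pi_s}\nabla V_s=0$. Also
\[
\big|\E_{\pi_s}\bar g_{s_i}(x_i^tb)-\bar g_{s_i}(x_i^tm_s)\big|\le C\operatorname{Var}_{\pi_s}(x_i^tb)\le Ch_i .
\]
By (\ref{el}), $\|\nabla V_s(m_s)\|\le C\sqrt{hr}$. Strong convexity gives $\|m_s\|\le C\kappa/L\le\kappa/2$, and so $\|Xm_s\|_\infty\le\eta/2$. Concentration then yields $\pi_s(\|Xb\|_\infty>\eta)\le2Ne^{-c'\eta^2/h}\le2n^2e^{-c'L^2}$.

(d) We have $g_s=-(\log F_s)'$. By Lemma~\ref{l1}, given $S=s$ regular and $\|\wh t\|_\infty\le2\eta$, the law of $\wh b$ is $\pi_s$ conditioned on $\|Xb\|_\infty\le2\eta$. Now use (a) and (c).
\end{proof}

Part (d) only excludes an interval of values for $\|\wh t\|_\infty$. To exclude the larger values, we replicate the design and then delete the added rows one at a time.

\begin{lemma}\label{l6}
If $N=n$, then $\PP[\|\wh t\|_\infty>\eta]\le Cn^{-2}$.
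\end{lemma}

\begin{proof}
Extend $x_1,\dots,x_n$ periodically to $n^2$ rows, with independent errors. For $n\le k\le n^2$, let $H_k=\sum_{i\le k}x_ix_i^t$. Since $H_k\succeq\Id$, the vectors $H_k^{-1/2}x_i$, $i\le k$, form a standard design. Let $\xi_k$ be its value of $\|\wh t\|_\infty$.

For $k=n^2$ the leverages are at most $h/n$. On the ball of radius $R_0$, all fitted values are then at most $R_0\sqrt{h/n}\le\eta$. Lemma~\ref{l2}(a) and convexity give $\xi_{n^2}\le\eta$ with high probability.

Suppose that $\xi_k\le\eta$, and use the coordinates of the $k$th design. Deleting row $k$ changes $G$ by a $\sqrt h$-Lipschitz function. For $R=\kappa+L$ we have $c'R^2/L>\sqrt hR$. On the event of Lemma~\ref{l4}, all new minimizers therefore lie within $R$ of the old one. Hence $\xi_{k-1}\le\eta+\sqrt hR=2\eta$. By Lemma~\ref{l5}(d),
\[
\PP[\xi_k\le\eta,\ \xi_{k-1}>\eta]\le Cn^{-4}.
\]
Summing over $k$ proves the lemma.
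\end{proof}

From now on $N=n$. With probability tending to one, $\|\wh t\|_\infty\le\eta$, $\|\wh b\|\le R_0$ and $S$ is regular. We work on this event and put
\[
\Psi(b)=\sum_ix_i\big[g_{S_i}(x_i^tb)+\nu h_i\big],\qquad\|Xb\|_\infty\le2\eta .
\]

\begin{lemma}\label{l7}
$\|\Psi(m_S)\|=o_\PP(1)$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $\pi_S$, and let $U(b)=\nabla V_S(b)-\sigma^{-2}b$. Integration by parts gives $\Id-\sigma^{-2}\Sigma=\operatorname{Cov}_{\pi_S}(U,b)$. We apply the Cauchy--Schwarz and Poincar\'e inequalities to each coordinate of $U$, and then (\ref{el}):
\[
\|\Sigma-\sigma^2\Id\|_F^2\le C\,\E_{\pi_S}\|DU(b)\|_F^2\le C\|DU(0)\|_F^2+Ch\,\E_{\pi_S}\|b\|^2 .
\]
Here $\E_{\pi_S}\|b\|^2\le Cr+\kappa^2$. By (\ref{gs}), $DU(0)$ equals $c_1\sum_i(\tau-\ind{\varepsilon_i<\wh t_i})x_ix_i^t$ plus a sum over $B$ with bounded coefficients. By Lemma~\ref{l2}(b) and (\ref{el}), $\|DU(0)\|_F=O_\PP(\sqrt{hrL})$. Hence
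\begin{equation}\label{frob}
\|\Sigma-\sigma^2\Id\|_F=O_\PP\big(\sqrt{hrL}+\sqrt h\,\kappa\big).
\end{equation}

Let $\mu_i=x_i^tm_S$, so that $|\mu_i|\le\eta/2$. Expand $\bar g_{S_i}(t)$ to second order at $\mu_i$. The remainder is at most $C|t-\mu_i|^3$ if $|t-\mu_i|\le\eta$, and at most $C|t-\mu_i|^2$ always. Under $\pi_S$, the variable $x_i^tb-\mu_i$ is centred and sub-Gaussian at scale $C\sqrt{h_i}$. The mean remainder is thus at most $Ch_i(\sqrt h+e^{-c'L^2})\le Ch_i\sqrt h$. The identity $\E_{\pi_S}\nabla V_S=0$ becomes
\begin{align*}
-2\Psi(m_S)=\sum_ix_i\Big[&g_{S_i}''(\mu_i)\,x_i^t(\Sigma-\sigma^2\Id)x_i+\sigma^2\big(g_{S_i}''(\mu_i)-g_{S_i}''(0)\big)h_i\\
&+\big(\sigma^2g_{S_i}''(0)-2\nu\big)h_i+O(h_i\sqrt h)\Big].
\end{align*}
By (\ref{el}), the first, second and fourth sums have norms at most $C\sqrt h\|\Sigma-\sigma^2\Id\|_F$, $Ch\kappa$ and $Ch\sqrt r$. By (\ref{gs}) and Lemma~\ref{l2}(b), the third is $O_\PP(h\sqrt{rL})$, the rows in $B$ contributing at most $Ch\sqrt r$. With (\ref{frob}), we get $\|\Psi(m_S)\|=O_\PP(h\sqrt{rL}+h\kappa)=o_\PP(1)$.
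\end{proof}

\begin{lemma}\label{l8}
For $k=0,1$, we have $\sup_{|t|\le\delta/4}|\wh f^{(k)}(t)-f^{(k)}(t)|=O_\PP(\varrho)$.
\end{lemma}

\begin{proof}
Replace $\wh b$ by a deterministic $b$ with $\|b\|\le R_0$ and $\|Xb\|_\infty\le\eta$. Then $\wh f^{(k)}(t)$ has expectation
\[
\frac1n\sum_if^{(k)}(t+x_i^tb)+O(w^3)=f^{(k)}(t)+O(R_0/\sqrt n+w^3)=f^{(k)}(t)+O(\varrho).
\]
Its $i$th summand is a function of $x_i^tb+t$ whose maximum and Lipschitz constant are at most $C/(nw^3)$. By symmetrization and contraction, the expected supremum over $(b,t)$ of the modulus of the centred sum is at most $C(R_0\sqrt r+\sqrt n)/(nw^3)\le C\varrho$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
The first claim of (i) is Lemma~\ref{l6}. Define $\wh\Psi$ as $\Psi$, with $\wh g_s$ and $\wh\nu$. In standard coordinates, (\ref{iter}) reads $b_{k+1}=b_k-\wh\sigma^2\wh\Psi(b_k)$, with $b_0=0$.

On the ball $\|b\|\le\kappa+1$ we have $\|Xb\|_\infty\le\eta$. By Lemma~\ref{l8}, the errors in estimating $g_s$, $g_\pm'$, $\nu$ and $\sigma$ are $O_\PP(\varrho)$, uniformly on $[-\eta,\eta]$. We split $\wh\Psi(b)-\Psi(b)$ into four parts.
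\begin{itemize}
\item The terms $\wh g_0-g_0$, from the rows in $B$, give $O_\PP(\varrho)\Lambda(S)$.
\item The terms $\wh g_\pm(0)-g_\pm(0)$ give $O_\PP(\varrho)\Lambda(S)$ by (\ref{kkt}). Indeed they are proportional to $\psi_\pm$, because $\wh F(0)=\tau$.
\item The increments of $\wh g_\pm-g_\pm$ between $0$ and $x_i^tb$ give $O_\PP(\varrho)\|b\|$.
\item The term $\wh\nu-\nu$ gives $O_\PP(\varrho)\sqrt{hr}$.
\end{itemize}
So $\|\wh\Psi-\Psi\|=O_\PP(\varrho(\kappa+1))$ uniformly on the ball. This is $o_\PP(1)$, since $\varrho\le\sqrt h+n^{-1/4}$, $\sqrt h\kappa\to0$ and $\kappa^4=o(rL^6)=o(n)$.

By Lemma~\ref{l5}(b), with probability tending to one the map $b\mapsto b-\wh\sigma^2\Psi(b)$ is $1/4$-Lipschitz on the ball. With Lemma~\ref{l7}, as long as $b_k$ lies in the ball,
\[
\|b_{k+1}-m_S\|\le\tfrac14\|b_k-m_S\|+\epsilon_n ,
\]
where $\epsilon_n=o_\PP(1)$ does not depend on $k$. If $\epsilon_n\le1/2$, induction shows that $\|b_k-m_S\|\le4^{-k}\kappa/2+2\epsilon_n$ and that all iterates stay in the ball. Therefore
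\begin{equation}\label{mh}
\|(n\Upsilon_J)^{1/2}\wh m^J-m_S\|=o_\PP(1),
\end{equation}
which completes (i).

Put $m_s=0$ and $\mathcal R_s=0$ when $s$ is not regular. By Lemmas~\ref{l1}, \ref{l5} and~\ref{l6}, the law of $(S,\wh b)$ is at total variation distance $o(1)$ from that of $(S',m_{S'}+\sigma Z+\mathcal R_{S'}(Z))$, where $S'$ has the law of $S$ and is independent of $Z$. On an extension of the space, the two pairs coincide with probability tending to one. By (\ref{mh}), $\|\mathcal R-\mathcal R_{S'}(Z)\|=o_\PP(1)$.

Given $S'$, each coordinate of $P_k\mathcal R_{S'}(Z)$ is centred, with variance at most $C\eta^2$. The norm of this vector is a $C\eta$-Lipschitz function of $Z$, with mean at most $C\eta\sqrt D$. Gaussian concentration and a union bound over $k$ give (ii).
\end{proof}

\subsection{Proofs for results of Section 4}
A \emph{restricted minimizer} is a minimizer of $Q_n$ subject to $\beta_{\A^c}=0$.

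\begin{lemma}\label{l9}
Assume (B1)--(B3) and that $\lambda_nL^{-2}\sqrt{n/r}\min_{j\notin\A}\wh\omega_j\to\infty$ in probability. Suppose that, with probability tending to one, some restricted minimizer $\beta^\dagger$ satisfies $\|\beta^\dagger-\beta^0\|\le CL^2\sqrt{r/n}$. Then, with probability tending to one, the minimizers of $Q_n$ are exactly the restricted minimizers.
\end{lemma}

\begin{proof}
By convexity of $\rho_\tau$,
\[
Q_n(\beta)-Q_n(\beta_\A,0)\ge\frac1n\beta_{\A^c}^t\sum_i\XX_{i,\A^c}\big(\ind{Y_i<\XX_{i,\A}^t\beta_\A}-\tau\big)+\lambda_n\sum_{j\notin\A}\wh\omega_j\|\beta_j\| .
\]
Use (B2) and Lemma~\ref{l2}(b) for the full design. Uniformly in a neighbourhood of $\beta^\dagger$, the first term has modulus at most $O_\PP(L^2\sqrt{r/n})\|\beta_{\A^c}\|$. With probability tending to one we thus have, in this neighbourhood,
\[
Q_n(\beta)>Q_n(\beta_\A,0)\ge Q_n(\beta^\dagger)\qquad\text{whenever }\beta_{\A^c}\ne0 .
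\]
By convexity, $\beta^\dagger$ is a global minimizer. If another minimizer had $\beta_{\A^c}\ne0$, the segment joining it to $\beta^\dagger$ would contradict the strict inequality.
\end{proof}

Let $E_j$ be the matrix which extracts group $j$. Then $P_j=\Gamma_j^{-1/2}E_j\Upsilon^{-1/2}$ has $d_j$ orthonormal rows. The same construction applies in the submodel $\A$.

\begin{proof}[\bf Proof of Theorem \ref{th2}]
Theorem~\ref{th1} with these matrices, together with (B2), gives
\begin{equation}\label{grp}
\max_{j\le p}\|\wt\beta_j-\beta_j^0\|=O_\PP(e_n),\qquad\max_{j\in\A}\|\wt\beta_j^\A-\beta_j^0\|=O_\PP(e_n).
\end{equation}
Dividing the two conditions in (\ref{tun}) shows that $\beta_{\min}/e_n\to\infty$. So $\max_{j\in\A}\wh\omega_j\le(2/\beta_{\min})^\gamma$ with probability tending to one. By (\ref{grp}) and (\ref{tun}), the other weights satisfy the condition of Lemma~\ref{l9}.

In the standard coordinates of the submodel $\A$, the restriction of $nQ_n$ is $G$ plus a convex $CW_n$-Lipschitz function. Take $R=\kappa+C_2LW_n$ with $C_2$ large. Then $R\le\kappa+L$ for large $n$, and $c'R^2/L>CW_nR$. By Lemmas~\ref{l4} and~\ref{l6}, with probability tending to one every restricted minimizer satisfies
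\begin{equation}\label{close}
\sqrt n\|\beta_\A^\dagger-\wt\beta^\A\|\le CR .
\end{equation}
Since $R_0+R\le CL^2\sqrt r$, Lemma~\ref{l9} applies, and $\wh\beta^*$ is a restricted minimizer. By (\ref{grp}) and (\ref{close}), $\max_{j\in\A}\|\wh\beta_j^*-\beta_j^0\|=O_\PP(e_n)=o_\PP(\beta_{\min})$. This proves (i).

When $\wh\A=\A$ we have $\wh\beta_\A^{\rm cor}=\bar\beta^\A$. Claim (ii) is then Theorem~\ref{th1}(ii) with the single row $(u^t\Upsilon_\A^{-1}u)^{-1/2}u^t\Upsilon_\A^{-1/2}$. Claim (iii) follows from (\ref{close}) and Theorem~\ref{th1}(i).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
Put $\Delta_j=\sqrt n\,\Gamma_j^{-1/2}\beta_j^0/\sigma$. By Theorem~\ref{th1}(ii) and $\eta^2d=o(\log p)$,
\[
\max_j\big|(\wh\sigma/\sigma)T_j-\|\Delta_j+P_jZ\|\big|=o_\PP(\sqrt{\log p}).
\]
The variable $\|\Delta_j+P_jZ\|$ has variance at most one, so its mean is within $1$ of $(d_j+\|\Delta_j\|^2)^{1/2}$. With probability at least $1-2p^{-1/8}$, all $p$ variables are within $\frac32\sqrt{\log p}$ of their means.

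Next, $hdL^2\le\eta^2d=o(L)$ gives $hd\to0$. Since $d^2/n\le rd/n\le hd$, we get $\varrho^2d\le hd+\sqrt{hd}\to0$. By Lemma~\ref{l8}, $|\wh\sigma/\sigma-1|\sqrt d=o_\PP(1)$.

The signal condition says that $(d_j+\|\Delta_j\|^2)^{1/2}\ge\sqrt{d_j}+4\sqrt{\log p}$ on $\A$. Hence, with probability tending to one, $\wh\omega_j=0$ for all $j\in\A$ and $\wh\omega_j\ge\frac14\sqrt{\log p}$ for all $j\notin\A$. The restricted problem is then unpenalized. Lemma~\ref{l9} applies with $\beta^\dagger=(\wt\beta^\A,0)$, and the lexicographic rule gives $\wh\beta^*=\beta^\dagger$. By Lemma~\ref{l1}, $\wt\beta^\A$ has a density, so almost surely none of its groups vanishes. Normality follows as in Theorem~\ref{th2}.
\end{proof}

\subsection{Proofs for results of Section 5}
\begin{proof}[\bf Proof of Proposition \ref{pr1}]
Put $a=\sqrt p(\beta-\beta^0)$. Let $\varepsilon_{jk}$, $k\le\ell$, be the errors of the $j$th block of rows, where $j=0$ denotes the added rows. The loss is
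\[
\sum_{j=1}^p\sum_{k=1}^\ell\rho_\tau(\varepsilon_{jk}-a_j)+\sum_{k=1}^\ell\rho_\tau(\varepsilon_{0k}-u^ta).
\]
In both cases $\tau\ell+1/2$ is an integer. Let $a_j^\circ$ be the order statistic of this rank in block $j\ge1$. The loss of this block has slopes $-1/2$ and $1/2$ on the two sides of $a_j^\circ$. Put $\Xi=\sum_k(\tau-\ind{\varepsilon_{0k}<u^ta^\circ})$. By convexity, the loss at $a$ exceeds the loss at $a^\circ$ by at least
\begin{equation}\label{gap}
\big(1/2-|\Xi|/\sqrt p\big)\sum_j|a_j-a_j^\circ| .
\end{equation}

The $a_j^\circ$ are i.i.d.\ shifted Beta variables. They have mean $(1/2-\tau)/(\ell+1)$, variance $(1+o(1))\sigma^2/\ell$ and fourth central moment $O(\ell^{-2})$. By Lyapunov's theorem, $U_n^\circ=\sqrt{2\ell}\,u^ta^\circ$ satisfies
\[
U_n^\circ-\E U_n^\circ\overset{\mathcal L}{\longrightarrow}\mathcal N(0,2\sigma^2).
\]
In case (a), $\E U_n^\circ=0$, so $\Xi=O_\PP(\sqrt\ell)=o_\PP(\sqrt p)$. In case (b), $|\Xi|\le\ell\le\sqrt p/5$. In both cases, with probability tending to one the first factor in (\ref{gap}) exceeds $1/4$, and $\wt\beta$ corresponds to $a^\circ$. The weights are then bounded, and the slope of the penalty of $nQ_n$ in each $a_j$ is $O(n\lambda_n/\sqrt p)=O(W_n\sqrt{\ell/p})=o(1)$. So $\wh\beta^*=\wt\beta$ and $U_n=U_n^\circ$ with probability tending to one. This proves (a).

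In case (b), $u^ta^\circ=\sqrt p/(4(\ell+1))+o_\PP(1)\ge5/4+o_\PP(1)$, while the errors are at most $3/4$. With probability tending to one, all added rows thus have negative residuals. The other signs are functions of the ranks within blocks, which are independent of $a^\circ$. So $\mu_n(S)$ coincides, with probability tending to one, with a variable independent of $U_n^\circ$. It follows that
\[
\limsup_n\PP[|U_n-\mu_n(S)|\le1]\le\PP[|\mathcal N(0,2\sigma^2)|\le1]<\PP[|\mathcal N(0,\sigma^2)|\le1].\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr2}]
Let $a^2=(\sqrt{d\log p}+\log p)/4$. Let $\PP_0$ be the law of the data when $\beta^0=0$. Let $\PP_j$ be their law when only group $j$ is relevant and the coordinates of $\sqrt n\beta_j^0$ are independent and uniform on $\{\pm a/\sqrt d\}$. Then
\[
\E_0\Big(\frac{d\PP_j}{d\PP_0}\Big)^2=\cosh(a^2/d)^d\le\exp\min\Big(a^2,\frac{a^4}{2d}\Big)\le\sqrt p ,
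\]
as one checks separately for $d\le\log p$ and $d>\log p$. Two applications of the Cauchy--Schwarz inequality give
\[
\frac1p\sum_j\PP_j[\wh\A=\{j\}]\le\frac{p^{1/4}}p\sum_j\PP_0[\wh\A=\{j\}]^{1/2}\le p^{-1/4}.
\]
Some $\beta^0$ in the support of these mixtures therefore satisfies the bound.
\end{proof}

\end{document}
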